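\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title{Tight Memory Bounds for Security Strategies in Two-Player Zero-Sum Repeated Bayesian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far a player's sufficient statistic can be compressed in a zero-sum repeated Bayesian game with independent types and public actions. The statistic proposed by Li, Langbort and Shamma has a real coordinate for every type of either player. We count the bits that a player must carry between stages in order to guarantee the value within $\eps$. Payoffs lie in $[-1,1]$, the horizon is long or the discount rate is small, and the player's own type and the stage number are free. If all type and action sets have at most $n$ elements and $n^{-1/40}\le\eps\le1/100$, the worst-case answer is $\Theta(\eps^{-2}\log^2n)$ bits. If the player has at most $\kappa$ types, the opponent has at most $\ell\ge2$ types, and the finite action sets are unrestricted, the worst-case answer is $\Theta(\eps^{-2}\log\ell\log\kappa)$ bits, provided that $\eps$ is below an absolute constant and $\log\kappa\ge\ell/\eps^2$. In this range, one private bit on the opponent's side raises the number of memory states from at most $\kappa+1$ to $\kappa^{\Theta(1/\eps^2)}$. Both lower bounds hold against hidden, randomized memory.
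\end{abstract}

\section{Introduction}
In a repeated Bayesian game, each player learns a private type and then plays the same stage game many times. A good strategy has to track two things: what the player has disclosed about his own type, and how well he has done against each possible type of the opponent. The full history determines both, but it grows without bound.

The zero-sum model is due to Aumann and Maschler \cite{AM}. Mertens and Zamir \cite{MZ} characterized the limit of its values, and Heuer \cite{Heuer} constructed asymptotically optimal strategies. The dual game of De Meyer \cite{DM} led to recursive constructions of optimal strategies \cite{Ros,DMM,GO}. Building on this theory, Li, Langbort and Shamma \cite{LLS} proposed to save memory by keeping only the stage, a belief on the player's own type set $K$, and a regret vector indexed by the opponent's type set $L$. This statistic has $|K|+|L|$ real coordinates. It is natural to ask whether so much is needed, and which of its two parts is the expensive one.

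Memory has been studied in neighboring models. Lehrer and Solan \cite{LS} showed that bounded memory suffices for approximate approachability. Similarly, a player without private information can keep restarting an optimal strategy of a short game. A player with a private type cannot restart, because disclosure is irreversible. Hansen, Ibsen-Jensen and Neyman \cite{HIN} studied how memory grows with time in stochastic games, and we use their notion of a memory-based strategy. The closest lower bounds concern prediction with expert advice \cite{SWXZ,PR}. In particular, Peng and Rubinstein \cite{PR} proved that about $\sqrt n$ bits are needed with $n$ experts and an adaptive adversary. Their adversary chooses among exponentially many loss vectors, and their learner has no type to protect. We know of no earlier matching bounds in terms of the numbers of types in a repeated Bayesian game.

This paper has three results, all for long games with payoffs in $[-1,1]$.
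\begin{enumerate}
\item \emph{The statistic can be compressed exponentially.} If all type and action sets have at most $n\ge2$ elements, then $O(\eps^{-2}\log^2n)$ bits guarantee the value within $\eps$. For arbitrary finite action sets and fixed $L$ and $\eps$, the memory is logarithmic in $|K|$ (Theorem~\ref{th:upper}).
\item \emph{The regret can cost that much.} For $n^{-1/40}\le\eps\le1/100$, a player with no private type may need $\Omega(\eps^{-2}\log^2n)$ bits, that is, quasi-polynomially many states (Theorem~\ref{th:regret}).
\item \emph{The belief is expensive when the opponent also has a secret.} With one opposing type, $|K|+1$ states suffice. With $|L|\ge2$ opposing types, small $\eps$, large $|K|$ and large action sets, a player may need $|K|^{\Omega(\eps^{-2}\log|L|)}$ states (Theorem~\ref{th:belief}). The exponent is optimal up to a constant factor.
\end{enumerate}
The lower bounds assume nothing about what is stored or how it is updated. They therefore apply to every finite-precision implementation of every sufficient statistic.

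Section II gives the model and the upper bound. Sections III and IV construct the two hard games, and Section V lists some open questions.

\section{Repeated Bayesian Games with Bounded Memory}
Write $[n]=\{1,\dots,n\}$, let $\log$ be the binary logarithm, and let $\Delta(K)$ be the set of distributions on a finite set $K$. The total variation distance is $\|\cdot\|_{\TV}=\frac12\|\cdot\|_1$.

A game is a tuple $(K,L,A,B,M,p,q)$, where
\begin{itemize}
\item $K,L$ are the finite type sets and $A,B$ are the finite action sets of players 1 and 2;
\item $M:K\times L\times A\times B\to[-1,1]$ is the stage payoff of player 1, extended multilinearly to distributions;
\item $p\in\Delta(K)$ and $q\in\Delta(L)$ are the priors.
\end{itemize}
The types $k\sim p$ and $l\sim q$ are drawn once and independently, and each player learns only his own. At stage $t$ the players simultaneously choose $a_t$ and $b_t$, and both observe these actions. Put $M_t=M(k,l,a_t,b_t)$. Player 1 maximizes and player 2 minimizes $\E\sum_t\theta_tM_t$, where $\theta_1\ge\theta_2\ge\dots\ge0$ and $\sum_t\theta_t=1$. The value is $V_\theta$. The averaged $T$-stage game has $\theta_1=1/T$, and the $\lambda$-discounted game has $\theta_1=\lambda$. A game is long when $\theta_1$ is small.

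A \emph{strategy with $S$ states} has a private state $\mu_t\in[S]$. The law of $\mu_1$ depends on $k$. The action $a_t$ is drawn from a law $\sigma_t(k,\mu_t)$, and the next state is drawn from a law that depends on $(t,k,\mu_t,a_t,b_t)$. Such a strategy uses $\log S$ bits. It is an \emph{$\eps$-security strategy} if it guarantees $V_\theta-\eps$ against every strategy of player 2, whose memory is unrestricted. We treat player 1 only, since the roles are symmetric.

\subsection{Security strategies based on a pruned tree}
Let $u(p',q')=\max_{x\in\Delta(A)}\min_{b\in B}M(p',q',x,b)$ be the value of the non-revealing game. Let $\mathcal P\subseteq\Delta(K)$ contain $p$. Call $w:\mathcal P\times\Delta(L)\to\mathbb R$ a \emph{subsolution} if it is convex in its second argument and, for each $(p',q')$, there is a finite convex combination $p'=\sum_s\alpha_sp_s$ of points of $\mathcal P$ with
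\begin{equation}\label{eq:sub}
w(p',q')\le\sum_s\alpha_s\min\{u,w\}(p_s,q').
\end{equation}
We use the following theorem of Mertens and Zamir \cite{MZ}. There is a continuous function $v$ on $\Delta(K)\times\Delta(L)$ with
\[
v=\mathrm{Cav}_p\min\{u,v\}=\mathrm{Vex}_q\max\{u,v\},
\]
where Cav and Vex denote the concave and convex envelopes in the indicated variable. Thus $v$ is a subsolution, and so is $-v$ when the players exchange roles.

Step 1 of the next proof is the classical argument of \cite{MZ}, with an entropy estimate as in \cite{Ney}.

\begin{lemma}\label{lem:tree}
Let $w$ be a subsolution, $N\ge1$ an integer, $\theta_1\le1/N$ and $0<\delta\le1$. Put $\beta=\min\{|B|,\lceil2/\delta\rceil^{|L|}\}$. Player 1 has a strategy with at most $((|K|+|L|)\beta)^N$ states that guarantees
\[
w(p,q)-2\sqrt{\ln|L|/N}-2\delta.
\]
\end{lemma}
\begin{proof}
Put stage $t$ in block $i\in[N]$ if $(i-1)/N\le\sum_{t'<t}\theta_{t'}<i/N$. The blocks are nonempty, and their weights $\omega_i$ satisfy $\omega_i\le2/N$ and $\sum_i\omega_i=1$.

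\emph{Step 1: a short game.} Let $X\subseteq\Delta(A)$ be finite and $\delta$-dense in the $\ell_1$ norm. Consider a game with $N$ rounds. In round $i$, player 1 announces $x_i\in X$, player 2 then announces $b_i$, and the payoff is $\omega_iM(k,l,x_i,b_i)$. This finite game has a value.

Fix a strategy of player 2, and let $q_i$ be the posterior on $l$ before round $i$. Player 1 replies as follows, starting from $p_1=p$. He takes the combination (\ref{eq:sub}) at $(p_i,q_i)$, privately draws $s$ with probability $\alpha_sp_s^k/p_i^k$, and sets $p_{i+1}=p_s$. He then announces an $x_i$ within $\delta$ of a maximizer for $u(p_{i+1},q_i)$. Given all draws and announcements through round $i$, the types are independent with laws $p_{i+1}$ and $q_{i+1}$. Hence
\[
\E M(k,l,x_i,b_i)\ge\E u(p_{i+1},q_i)-\delta-\E\|q_{i+1}-q_i\|_1 .
\]
The conditional mean of $q_{i+1}$ just before $b_i$ is $q_i$. By convexity and (\ref{eq:sub}), $\E w(p_i,q_i)$ is nondecreasing in $i$, and $\E u(p_{i+1},q_i)\ge\E w(p_i,q_i)\ge w(p,q)$. Pinsker's inequality and the chain rule for entropy give $\sum_i\E\|q_{i+1}-q_i\|_1^2\le2\ln|L|$. Since $\sum_i\omega_i^2\le2/N$, the Cauchy--Schwarz inequality shows that the short game has value at least $w(p,q)-2\sqrt{\ln|L|/N}-\delta$.

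\emph{Step 2: pruning.} Represent an optimal strategy of the short game as a tree. A node $h$ of round $i$ carries a belief $p_h$. Its announcements $x$ have probabilities $\alpha_x$ and posteriors $p_{hx}$, with $p_h=\sum_x\alpha_xp_{hx}$. Each reply $b$ leads to a node $hxb$ with belief $p_{hx}$. Conversely, any such tree defines a strategy, in which type $k$ announces $x$ with probability $\alpha_xp_{hx}^k/p_h^k$. Its guarantee from $h$ against type $l$ is $g_h^l$, where $g=0$ at the leaves and
\[
g_h=\sum_x\alpha_xg_{hx},\qquad g_{hx}^l=\min_b\{\omega_iM(p_{hx},l,x,b)+g_{hxb}^l\}.
\]
The points $(p_{hx},g_{hx})$ lie in an affine space of dimension $|K|+|L|-1$. By Carath\'eodory's theorem, we can change the weights $\alpha_x$ so that at most $|K|+|L|$ are positive and $(p_h,g_h)$ is unchanged. Do this at every node, starting from the root.

Next, at each $hx$, group the replies $b$ according to the cell of side $\delta$ that contains the vector $(M(p_{hx},l,x,b))_{l\in L}$. There are at most $\beta$ groups. Send all replies in a group to the child of one representative. By backward induction, this lowers the guarantee at the root by at most $\delta\sum_i\omega_i=\delta$.

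\emph{Step 3: playing the tree.} In block $i$, player 1 stores a pair $hx$ of round $i$ and one group of replies. He acts as follows.
\begin{enumerate}
\item At every stage of the block, draw $a_t$ afresh from $x$.
\item After stage $t$, replace the stored group by the group of $b_t$ with probability $\theta_t/\Theta_t$, where $\Theta_t$ is the weight of the block up to and including stage $t$.
\item At the end of the block, move to the child given by the stored group and draw the next announcement.
\end{enumerate}
The second rule is reservoir sampling. It retains stage $t$ with probability $\theta_t/\omega_i$, independently of the play in the block. Even if player 2 is told $hx$ at the start of each block, the conditional law of $k$ stays equal to $p_{hx}$ throughout the block. The expected payoff of the block is therefore $\omega_i\E M(p_{hx},l,x,b)$, where $b$ is the sampled action. (In the last block, the sample is needed only for the analysis.) Backward induction now gives the guarantee of the pruned tree. Block $i$ needs at most $((|K|+|L|)\beta)^i$ states, and different blocks can reuse the same states.
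\end{proof}

Taking $N=\lfloor1/\theta_1\rfloor$ and letting $\delta\to0$ shows that every subsolution satisfies
\begin{equation}\label{eq:value}
V_\theta\ge w(p,q)-3\sqrt{\theta_1\ln|L|}.
\end{equation}

\begin{theorem}\label{th:upper}
Let $0<\eps\le1$ and $\theta_1\le\eps^2/(100\ln(2|K||L|))$. Player 1 has an $\eps$-security strategy with
\[
\log S\le\lceil64\eps^{-2}\ln(2|L|)\rceil\Big(\log(|K|+|L|)+\min\{\log|B|,\ |L|\log\lceil16/\eps\rceil\}\Big).
\]
If $|L|=1$, then $|K|+1$ states suffice.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:tree} with $w=v$, $\delta=\eps/8$ and $N=\lceil64\eps^{-2}\ln(2|L|)\rceil$. Player 1 guarantees $v(p,q)-\eps/2$. The same argument for player 2 gives $V_\theta\le v(p,q)+\eps/2$. If $|L|=1$, take $N=1$ for player 1. Only the announcement then has to be stored.
\end{proof}

The last assertion is essentially the single splitting of \cite{AM}.

\section{Games with One-Sided Information: the Cost of the Regret}
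In this section $|K|=1$. The opponent will reveal the contents of many registers, one at a time, and player 1 will have to name the contents of registers that have not been mentioned recently. Two ideas are adapted from \cite{PR}: attacking recent actions, and removing the initial memory state by guessing it. The additional task is to enforce such a test using few types and few actions.

\subsection{Construction of the game}
The following lemma uses the fourth moment method \cite{Ber}.

\begin{lemma}\label{lem:signs}
For all integers $d,D\ge1$ there is a set $H(d,D)\subseteq\{\pm1\}^{d\times D}$ of size at most $2^d(2D)^4$ whose convex hull contains every matrix whose rows have Euclidean norm at most $1/2$.
\end{lemma}
\begin{proof}
Take a field of characteristic two whose size lies in $[D,2D]$. Evaluate a uniformly random polynomial of degree at most three at $D$ distinct points, and apply a nonzero $\mathbb F_2$-linear functional to the values. This gives a vector $\xi$ of four-wise independent uniform signs, with at most $(2D)^4$ possible values. Let $H(d,D)$ contain, for each such value, all matrices whose rows belong to $\{\xi,-\xi\}$.

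For $c\in\mathbb R^D$ and $Y=\langle c,\xi\rangle$ we have $\E Y^2=\|c\|_2^2$ and $\E Y^4\le3\|c\|_2^4$. H\"older's inequality gives $\E|Y|\ge\|c\|_2/\sqrt3$. So a matrix $C$ with rows $c_i$ satisfies
\[
\max_{h\in H(d,D)}\langle C,h\rangle\ge\sum_i\E|\langle c_i,\xi\rangle|\ge\tfrac12\sum_i\|c_i\|_2 .
\]
The claim follows from the separation theorem.
\end{proof}

Let $d$ be a positive multiple of $8$, and let $1\le R\le2^d$ be an integer. Put $m=dR$ and $\delta=1/(2\sqrt R)$. There are $m$ registers, arranged in $d$ rows of $R$, and each register can hold a value in $[2^d]$.

Let $L=H(d,R2^d)$, and view a type as a function $l:[m]\times[2^d]\to\{\pm1\}$. By Lemma~\ref{lem:signs}, for every $z\in[2^d]^m$ there is $q_z\in\Delta(L)$ with
\begin{equation}\label{eq:qz}
\E_{l\sim q_z}\,l(i,e)=\delta\,\mathbf 1\{e=z_i\}\quad\text{for all }i,e.
\end{equation}
The prior $q$ is the average of the $q_z$. Types of probability zero are deleted.

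Let $F=H(d,R)$, viewed as a set of functions on $[m]$, and let $\bar f$ be the mean of $f\in F$. The convex hull of $F$ contains $\delta\mathbf 1_U$ for every $U\subseteq[m]$. Put $A=B=[m]\times[2^d]\times F$ and
\[
6M\big(l,(i,e,f),(j,e',f')\big)=l(i,e)-l(j,e')+\big(f(j)-\bar f\big)-\big(f'(i)-\bar f'\big).
\]
Thus each player names a register and a value, and bets on the register that the other player names. We have $|M|\le1$, $|L|\le2^{9d+4}$ and $|A|\le d2^{7d+4}$, so all sets have size at most $2^{10d}$. Every payoff matrix is skew-symmetric. Hence $u=0$, and $w=0$ is a subsolution.

\subsection{Performance of strategies with small memory}
\begin{lemma}\label{lem:attack}
If $\theta_1\le8/m$ and $\log S\le d^2R/64$, then player 2 can hold any strategy with $S$ states to a payoff of at most $-\delta/24$.
\end{lemma}
\begin{proof}
Let $z$ be uniform and let $l\sim q_z$. Player 2 draws $z$ from its conditional law given his type, and afterwards ignores his type. Divide time into windows of $W=m/8$ stages. Let $U_t$ be the set of registers named by either player at earlier stages of the current window, so that $|U_t|\le m/4$. At stage $t$, player 2 picks $j_t$ uniformly, sets $e_t'=z_{j_t}$, and independently draws $f_t'$ with mean $\delta\mathbf 1_{U_t}$.

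Given $z$, the type is independent of the play. So (\ref{eq:qz}) gives
\[
6\E M_t=\delta\big(P(e_t=z_{i_t})-1-P(i_t\in U_t)+\E|U_t|/m\big).
\]
Call stage $t$ a \emph{hit} if $i_t\notin U_t$ and $e_t=z_{i_t}$. Then
\begin{equation}\label{eq:hit}
6\E M_t\le\delta\big(P(t\text{ is a hit})-3/4\big).
\end{equation}

Fix a window, and let $Z$ be its number of hits. Let $\E_\mu$ refer to the experiment in which $z$ is uniform and the window is played from the fixed state $\mu$. In this experiment, the coordinates of $z$ outside $U_t$ are uniform given the earlier play in the window and player 1's current action. Each stage is therefore a hit with conditional probability at most $2^{-d}$, and $\E_\mu2^{dZ}\le2^W$.

In the actual game the initial state of the window may depend on $z$, but
\[
\E2^{dZ}=\E\sum_\mu P(\mu\mid z)\,\E_\mu[2^{dZ}\mid z]\le S2^W .
\]
Since $\log S\le Wd/8$ and $d\ge8$, Jensen's inequality gives $\E Z\le(\log S+W)/d\le W/4$.

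The weights are nonincreasing, so the first stages of all the windows have total weight at most $\theta_1+1/W\le2/W$. Hence $\sum_t\theta_tP(t\text{ is a hit})\le1/2$, and (\ref{eq:hit}) completes the proof.
\end{proof}

\begin{theorem}\label{th:regret}
Let $n^{-1/40}\le\eps\le1/100$. There is a game with $|K|=1$ and $|L|,|A|,|B|\le n$ in which, whenever $\theta_1\le\eps^2/(9\ln n)$, every $\eps$-security strategy of player 1 satisfies
\[
\log S\ge10^{-9}\eps^{-2}\log^2n .
\]
\end{theorem}
\begin{proof}
The hypothesis forces $n>2^{80}$. Take $d=8\lfloor(\log n)/80\rfloor$ and $R=\lfloor(100\eps)^{-2}\rfloor$. Then
\[
(\log n)/20\le d\le(\log n)/10,\qquad (100\eps)^{-2}/2\le R\le2^d,\qquad\theta_1\le8/m .
\]
By (\ref{eq:value}), $V_\theta\ge-\eps$. An $\eps$-security strategy thus guarantees $-2\eps$, which exceeds $-\delta/24=-1/(48\sqrt R)$. Lemma~\ref{lem:attack} gives $\log S>d^2R/64$, and the bound follows.
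\end{proof}

\section{Games with Two-Sided Information: the Cost of the Belief}
In the next game, player 1 publishes a list of candidates for his own identity. Almost all of them are decoys. The opponent lets the posterior on his own type perform a random walk, and each step forces player 1 to add a candidate from a group determined by that step. Player 1 cannot disclose candidates in advance, because he does not know which group will be needed. He cannot replace old candidates either, because they carry authentication tags in the style of Wegman and Carter \cite{WC}. So he has to remember the decoys.

\subsection{Construction of the game}
Let $d\ge1$, let $R$ be a positive multiple of $100$, and put
\[
\delta=1/R,\qquad\eta=\delta/100,\qquad N=dR^2,\qquad m=N/100 .
\]
Then $\eta\le10^{-4}$ and $m\ge100$. Fix an integer $n\ge2^N$, and call the elements of $[n]$ \emph{names}.

Let $L=\{\pm1\}^d$, with the uniform prior. Fix an injection $\iota:[d]\times\{\pm1\}\times[n]\to\mathbb F_2^\nu$ with $2^\nu\le4dn$. Player 1's type is
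\[
k=(J,c,s,\xi,\zeta)\in K=[N]\times\{\pm1\}\times[n]\times\mathbb F_2^\nu\times\mathbb F_2^N,
\]
also with the uniform prior. Note that $|K|\le8Nd\,2^Nn^2\le n^4$.

An action of player 1 is a \emph{list} $a$ of length $0\le|a|\le N$. Its $j$th entry $(i_j,c_j,s_j,\varphi_j)$ consists of a coordinate in $[d]$, a sign, a name and a tag in $\mathbb F_2$. We require the endpoint $y_a=\delta\sum_jc_j\mathbf e_{i_j}$ to lie in $[-1,1]^d$, where the $\mathbf e_i$ are the unit vectors. Let $Y_a$ be the set of types that satisfy
\begin{equation}\label{eq:tag}
\zeta_j=\varphi_j+\langle\xi,\iota(i_j,c_j,s_j)\rangle\quad\text{for all }j\le|a| .
\end{equation}
The list claims the following posterior $p_a\in\Delta(K)$. The pair $(\xi,\zeta)$ is uniform subject to (\ref{eq:tag}). Independently, $(J,c)$ is uniform. The name $s$ equals $s_J$ if $J\le|a|$ and $c=c_J$, and is uniform otherwise. The empty list claims the prior.

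These laws have two properties.
\begin{itemize}
\item[(a)] If $|a|<N$ and $y_a+\delta c'\mathbf e_i\in[-1,1]^d$, then $p_a$ is the average of $p_{a'}$ over the $2n$ lists $a'$ that append to $a$ an entry with coordinate $i$ and sign $c'$.
\item[(b)] We have $p_a(Y_a)=1$, and $p_{a'}(Y_a)\le1/2$ whenever $a$ is not a prefix of $a'$.
\end{itemize}
For (a), average first over the tag and then over the name. For (b), if $|a|>|a'|$, then the last equation of $a$ involves a bit of $\zeta$ that is free under $p_{a'}$. Otherwise the lists differ at a common position. Their two equations at that position either contradict each other or impose a nontrivial equation on $\xi$, which is uniform under $p_{a'}$. In particular, distinct lists claim distinct laws.

Define a score, affine in $y$, by
\[
Q(a,y)=\frac{2\langle y_a,y\rangle-\|y_a\|_2^2}{d}-\frac{0.98|a|}{N}.
\]
An action $b$ of player 2 assigns to every list $a$ a set $\Phi_a\subseteq K$ and a function $\psi_a$ on $L$. The function is either zero or, if $|a|<N$, one of the $2d$ functions $l\mapsto\pm(l_i-y_{a,i})-0.99\delta$. The payoff is given by
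\[
4M(k,l,a,b)=\eta Q(a,l)-\psi_a(l)-\big(\mathbf 1\{k\in\Phi_a\}-p_a(\Phi_a)\big).
\]
Since $|Q|\le4$, we have $|M|\le1$. If $k$ has law $\pi$ and $l$ has mean $y$, then a best reply to $a$ makes the expectation of $4M$ equal to $\eta Q(a,y)-D(a,\pi,y)$, where
\[
D(a,\pi,y)=\|\pi-p_a\|_{\TV}+\mathbf 1\{|a|<N\}\big(\|y-y_a\|_\infty-0.99\delta\big)^+ .
\]

\begin{lemma}\label{lem:value}
In this game, $V_\theta\ge-3\sqrt{\theta_1d}$.
\end{lemma}
\begin{proof}
Put $w(p_a,q')=\eta Q(a,y)/4$, where $y$ is the mean of $q'$. This is affine in $q'$ and vanishes at the empty list. If $D(a,p_a,y)=0$, playing $a$ shows that $u(p_a,q')\ge w(p_a,q')$.

Otherwise $|a|<N$, and $c'(y_i-y_{a,i})>0.99\delta$ for some coordinate $i$ and sign $c'$. Since $y_{a,i}$ and $\pm1$ are multiples of $\delta$, the point $y_a+\delta c'\mathbf e_i$ lies in the cube. Split $p_a$ as in (a). As $\delta^2/d=1/N$, every resulting list $a'$ satisfies
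\[
Q(a',y)-Q(a,y)=\frac{2\delta c'(y_i-y_{a,i})-\delta^2}{d}-\frac{0.98}{N}\ge0 .
\]
Repeating this at most $N$ times yields (\ref{eq:sub}). So $w$ is a subsolution, and (\ref{eq:value}) applies.
\end{proof}

\subsection{The opponent's strategy}
Fix a strategy $\sigma$ of player 1 with $S$ states. Until the end of Lemma~\ref{lem:count}, assume that
\begin{equation}\label{eq:assume}
\theta_1\le1/(200N)\quad\text{and}\quad\sigma\text{ guarantees }-\eta/80000 .
\end{equation}

Let $\chi_1,\dots,\chi_m$ be independent fair signs, called coins. Put $y_0=0$ and $y_r=y_{r-1}+\delta\chi_r\mathbf e_i$, where $i$ is the first coordinate with $|y_{r-1,i}|<1$. If there is no such coordinate, the walk is \emph{stuck} and $y_r=y_{r-1}$. This walk is a martingale with $\E\|y_m\|_2^2\le m\delta^2=d/100$. In particular, it gets stuck with probability at most $0.01$.

Given the coins, let $l$ have independent coordinates with mean $y_m$. Its unconditional law is invariant under changing the sign of any coordinate, so it is uniform. Player 2 can therefore draw the coins from their conditional law given his type. All probabilities below refer to this joint law.

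Player 2 divides the play into at most $m$ \emph{rounds}. Round 1 begins at stage 1. Round $r+1$ begins at the stage after round $r$ ends, unless $r=m$ or $y_r$ is a vertex of the cube. Let $y(t)=y_r$, where $r$ is the last round begun by stage $t$. Let $\mathcal F_t$ be generated by the coins of the rounds begun so far, the actions before stage $t$, and $a_t$. Let $\pi_t$ be the conditional law of $k$ given $\mathcal F_t$.

At stage $t$, for each list $a$ of positive conditional probability, player 2 computes the law $\pi_t$ that would result from $a_t=a$. He chooses $(\Phi_a,\psi_a)$ as a best reply for this law and the mean $y(t)$. His choices for the other lists are fixed arbitrarily.

Call $a_t$ \emph{credible} if $\|\pi_t-p_{a_t}\|_{\TV}<\eta$. Round $r$ ends at its first stage at which $a_t$ is credible and $y_{a_t}=y_r$. Denote this list by $a^r$, and let $a^0$ be the empty list. These rules define the strategy recursively in $t$.

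The play through stage $t$ uses only the coins of the rounds already begun, so $\E[l\mid\mathcal F_t]=y(t)$. Put $D_t=D(a_t,\pi_t,y(t))$. Then $4\E M_t=\E[\eta Q(a_t,y(t))-D_t]$. We also have $Q(a,y)\le\|y\|_2^2/d-0.98|a|/N$ and $\E\|y(t)\|_2^2\le d/100$. Hence
\begin{equation}\label{eq:stage}
\frac{400}{\eta}\E M_t\le1-\frac{0.98}{m}\E|a_t|-\frac{100}{\eta}\E D_t .
\end{equation}

\subsection{Performance analysis}
\begin{lemma}\label{lem:stage}
There is a stage $t$ such that $\E|a_t|\le1.031m$, $\E D_t\le0.0101\eta$, and the event
\[
\mathcal G=\{\text{all $m$ rounds end before stage $t$, and $a_t$ is credible}\}
\]
has probability at least $0.969$.
\end{lemma}
\begin{proof}
Let $\rho_t$ be the probability that a round ends at stage $t$. By (\ref{eq:assume}), $\sum_t\theta_t\rho_t\le m\theta_1\le1/20000$, and so
\[
\sum_t\theta_t\Big(\frac{400}{\eta}\E M_t-100\rho_t\Big)\ge-0.01 .
\]
By (\ref{eq:stage}), some stage $t$ satisfies $0.98\E|a_t|/m+100(\E D_t/\eta+\rho_t)\le1.01$. This gives the first two bounds, as well as $P(D_t\ge\eta)+\rho_t\le0.0101$ and $P(|a_t|=N)\le0.0104$.

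Suppose that $|a_t|<N$ and $D_t<\eta$. Then $a_t$ is credible and $\|y(t)-y_{a_t}\|_\infty<\delta$. Both points lie in $\delta\mathbb Z^d$, so they are equal, and a round in progress would end at stage $t$. If in addition no round ends at stage $t$ and the walk does not get stuck, then $\mathcal G$ holds. Thus $1-P(\mathcal G)\le0.0101+0.0104+0.01<0.031$.
\end{proof}

Fix this stage $t$. For $j\in[N]$, let $r(j)$ be the first round $r$ that begins with $|a^{r-1}|=j-1$, if there is one. Call position $j$ \emph{clean} if round $r=r(j)$ ends before stage $t$, the list $a^r$ is $a^{r-1}$ with one entry appended, and $a^r$ is a prefix of $a_t$. In that case the $j$th entry of $a_t$ has sign $\chi_{r(j)}$, because $y_{a^r}-y_{a^{r-1}}=y_r-y_{r-1}$. Let $C$ be the number of clean positions.

\begin{lemma}\label{lem:clean}
We have $\E C\ge0.9m$.
\end{lemma}
\begin{proof}
Call round $r$ \emph{revoked} if it ends and some credible list played later does not have $a^r$ as a prefix. From the end of round $r$ onward, $\pi_{t'}(K\setminus Y_{a^r})$ is a nonnegative martingale in $t'$ that starts below $\eta$. By (b), it exceeds $1/2-\eta$ at a stage that revokes the round. By the maximal inequality, this happens with probability at most $\eta/(1/2-\eta)\le3\eta$.

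Call $r\in[m]$ \emph{regular} if neither round $r$ nor round $r-1$ is revoked, where round $0$ is never revoked. The number $U$ of irregular indices satisfies $\E U\le6\eta m\le0.001m$.

Assume that $\mathcal G$ holds. For regular $r$, the list $a^{r-1}$ is a proper prefix of $a^r$, since their endpoints differ. Moreover, $a^r$ is a prefix of every later credible list, including $a_t$. So the integer intervals $(|a^{r-1}|,|a^r|]$, for regular $r$, are nonempty, disjoint and contained in $[1,|a_t|]$. At least $2(m-U)-|a_t|$ of them are singletons.

Suppose that a regular round $r$ gives the singleton $\{j\}$. If $r=r(j)$, then $j$ is clean. If not, then $r(j)$ is irregular, by disjointness. Distinct positions have distinct rounds $r(j)$, so the second case occurs at most $U$ times. Therefore, on every play,
\[
C\ge2m\mathbf 1_{\mathcal G}-3U-|a_t| .
\]
Taking expectations gives $\E C\ge(1.938-0.003-1.031)m\ge0.9m$.
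\end{proof}

Let $\mathcal H_r$ be generated by the actions before round $r$ and by $\chi_1,\dots,\chi_{r-1}$. If round $r$ never begins, $\mathcal H_r$ includes all actions. Let $s^r$ be the name in the last entry of $a^r$, when it exists. The set of \emph{likely} names for round $r$ is
\[
H_r=\{s\in[n]:P(s^r=s\mid\mathcal H_r)>n^{-1/2}\},
\]
and $|H_r|\le\sqrt n$. Let $C'$ be the number of clean positions $j$ with $s^{r(j)}\in H_{r(j)}$.

The next lemma formalizes the cost of choosing names in advance: as much is disclosed about the group that is not requested as about the group that is.

\begin{lemma}\label{lem:likely}
We have $\E C'\le0.2m$.
\end{lemma}
\begin{proof}
Let $X^{\pm}$ be the set of types $(J,c,s,\xi,\zeta)$ such that round $r(J)$ has begun by stage $t$, $s\in H_{r(J)}$, and $c=\pm\chi_{r(J)}$. Both sets are $\mathcal F_t$-measurable.

For each $r$, consider the event that round $r$ begins by stage $t$, $r=r(J)$ and $s\in H_r$. It is determined by $k$ and $\mathcal H_r$. Given these, on this event, $\chi_r$ is a fair sign. Summing over $r$ gives $P(k\in X^+)=P(k\in X^-)$. Since $P(k\in X^\pm)=\E\pi_t(X^\pm)$ and $\|\pi_t-p_{a_t}\|_{\TV}\le D_t$, we obtain
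\begin{equation}\label{eq:sym}
\E p_{a_t}(X^+)\le\E p_{a_t}(X^-)+2\E D_t .
\end{equation}

Under $p_{a_t}$, each pair $(J,c)$ has probability $1/(2N)$. For a clean $j$, the pair $(j,\chi_{r(j)})$ forces $s=s^{r(j)}$. Hence $p_{a_t}(X^+)\ge C'/(2N)$.

For a pair $(j,-\chi_{r(j)})$, the name $s$ is uniform unless $j\le|a_t|$ and $j$ is not clean. Hence
\[
p_{a_t}(X^-)\le n^{-1/2}+(|a_t|-C)/(2N).
\]
Substituting in (\ref{eq:sym}) and using Lemmas~\ref{lem:stage} and~\ref{lem:clean} gives
\[
\E C'\le0.131m+200m\,(n^{-1/2}+0.0202\eta)\le0.2m .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
We have $\log S\ge0.3\,m\log n$.
\end{lemma}
\begin{proof}
For a fixed list $a$, let $Z(a)$ count the rounds $r$ that end before stage $t$ and for which $s^r$ lies outside $H_r$ and equals the name in position $|a^{r-1}|+1$ of $a$. That name, if it exists, is determined by $\mathcal H_r$. So round $r$ is counted with conditional probability at most $n^{-1/2}$ given $\mathcal H_r$. Whether it is counted is determined by $\mathcal H_{r+1}$. Conditioning successively gives $\E n^{Z(a)/2}\le2^m$.

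Every $Z(a)$ is determined before $a_t$ is drawn from $\sigma_t(k,\mu_t)$. Writing $\sigma_t^a$ for the probability of $a$, we get
\[
\E n^{Z(a_t)/2}=\E\sum_a\sigma_t^a(k,\mu_t)\,n^{Z(a)/2}\le\sum_{k'\in K}\sum_{\mu\in[S]}\sum_a\sigma_t^a(k',\mu)\,\E n^{Z(a)/2}\le|K|\,S\,2^m .
\]
On the other hand, $Z(a_t)\ge C-C'$, whose expectation is at least $0.7m$. Jensen's inequality gives $0.35m\log n\le\log|K|+\log S+m$. Finally, $\log|K|\le4\log n$ and $100\le m\le\log n$. So $\log S\ge(0.35m-5)\log n\ge0.3m\log n$.
\end{proof}

\begin{theorem}\label{th:belief}
There is an absolute constant $c_0>0$ with the following property. Let $d\ge1$, $0<\eps\le10^{-10}$ and $\log\kappa\ge d/\eps^2$. There is a finite game with $|K|\le\kappa$ and $|L|=2^d$ in which, whenever $\theta_1\le\eps^2/(9d)$, every $\eps$-security strategy of player 1 satisfies
\[
\log S\ge c_0\,\eps^{-2}d\log\kappa .
\]
\end{theorem}
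\begin{proof}
Let $R$ be the largest multiple of $100$ that does not exceed $1/(1.6\cdot10^7\eps)$. It is at least half of this bound, and $2\eps\le\eta/80000$. Put $n=\lfloor\kappa^{1/4}\rfloor$. Then $n\ge2^N$, $\log n\ge(\log\kappa)/5$ and $\theta_1\le1/(200N)$.

Lemma~\ref{lem:value} gives $V_\theta\ge-\eps$, so every $\eps$-security strategy satisfies (\ref{eq:assume}). By Lemma~\ref{lem:count}, $\log S\ge0.003\,dR^2\log n$, which proves the claim.
\end{proof}

\begin{corollary}\label{cor:tight}
In each of the following classes, the worst-case number of bits needed by an $\eps$-security strategy has the stated order, with absolute implied constants.
\begin{enumerate}
\item Games with $|K|,|L|,|A|,|B|\le n$, where $n^{-1/40}\le\eps\le1/100$ and $\theta_1\le\eps^2/(100\ln(2n^2))$: the order is $\eps^{-2}\log^2n$.
\item Games with $|K|\le\kappa$, $|L|\le\ell$ and arbitrary finite action sets, where $\ell\ge2$, $\eps\le10^{-10}$, $\log\kappa\ge\ell/\eps^2$ and $\theta_1\le\eps^2/(100\ln(2\kappa\ell))$: the order is $\eps^{-2}\log\ell\log\kappa$.
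\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{th:upper} gives both upper bounds. For the second, note that $\ell\log\lceil16/\eps\rceil\le\log\kappa$. The lower bounds are Theorem~\ref{th:regret} and Theorem~\ref{th:belief} with $d=\lfloor\log\ell\rfloor$.
\end{proof}

\section{Conclusion and future work}
In long repeated Bayesian games, near-optimal play needs far less memory than a belief and a regret vector written out coordinate by coordinate. Corollary~\ref{cor:tight} determines the limit of this compression in two regimes. The second is a two-sided effect. For fixed $\eps$, a player with $\kappa$ types needs at most $\kappa+1$ states against an opponent with one type, and a player with one type needs a bounded number of states against an opponent with two. When both secrets are present, $\kappa^{\Theta(1/\eps^2)}$ states can be necessary.

Our bounds concern the state carried between stages. They do not count the size of the update rules or the time needed to compute them, and we have not optimized the constants. The game of Section IV has very large action sets, and its bound relies on the player's previous action being available only through his memory. It remains open whether Theorem~\ref{th:belief} holds with action sets of size polynomial in $|K|$. The worst-case memory as a joint function of $|K|$, $|L|$, $|A|$ and $|B|$ is also open outside the two regimes treated here.

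\end{document}
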